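# Sequential regularized belief propagation: a sharp threshold and convergence beyond the Gaussian case

Claude

*Autonomous unpublished manuscript*

**Abstract** Belief propagation (BP) can diverge on graphs with loops. Node regularization is known to repair this for synchronous updates on Gaussian Markov graphs, once its parameter $\lambda$ is large enough. We remove the restrictions to synchronous updates and to Gaussian models, and give explicit values of $\lambda$. For cyclic node updates we find the exact worst-case threshold. Regularized Gaussian BP converges for all normalized precision matrices with eigenvalues at most $\beta>25/16$ if and only if $\lambda\ge2\sqrt{\beta-1}-1$, whereas synchronous updates can require $\lambda$ of order $\beta$. The convergence theorem holds for nodes of any size and for continuous pairwise models that need not be log-concave. We also obtain a faster rate under random node selection, and prove convergence of the asynchronous algorithm left open by Kamper et al. (2018).

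**Keywords** Belief propagation · Regularization · Asynchronous updates · Gaussian distributions · Convergence

## 1 Introduction

Max-product BP searches for the mode of a density by exchanging messages along the links of a Markov graph. For a Gaussian density with precision matrix $S$ and potential vector $b$ it is called Gaussian belief propagation (GaBP), and the mode is the mean $S^{-1}b$. Loops return a node's own information to it, and this feedback can prevent convergence.

Kamper et al. (2018) add to each node a quadratic penalty of weight $\lambda$, centred at an earlier estimate of its mean. They call the Gaussian version slow GaBP (sGaBP). Their main result is that synchronous sGaBP converges to the exact means for all sufficiently large $\lambda$. The proof is an eigenvalue expansion as $\lambda\to\infty$. They leave open the admissible range of $\lambda$, the convergence of asynchronous updates, and the treatment of other models.

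We address all three questions. Theorem 3 proves convergence for general pairwise models and sweep schedules, under an explicit condition on $\lambda$, and contains the earlier convergence result as a special case. Theorem 4 shows that the condition is best possible for cyclic Gaussian updates. Theorem 5 gives a convergence rate, and Theorem 6 covers updates of individual messages. Proofs are in the Appendix.

## 2 Literature review

GaBP has exact means when it converges (Weiss and Freeman 2001), and it converges for walk-summable models (Malioutov et al. 2006). For convex non-Gaussian models, Moallemi and Van Roy (2010) prove convergence under scaled diagonal dominance. The closest results without such conditions are the following.

1. Johnson et al. (2009) treat every positive definite $S$ by diagonal loading within a double loop.
2. Kamper et al. (2018) obtain the single-loop result described above. They also show that the precision components of the messages converge when $\lambda\ge2s-1$, with $s$ as in Sect. 3. Kamper et al. (2020) extend convergence under sufficient regularization to Gaussian nodes of arbitrary size.
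3. Ding et al. (2025) prove convergence, for convex and nonconvex objectives, of a different algorithm. It passes messages inside tree-shaped clusters and takes Jacobi steps between them. The algorithm studied here passes messages on every link.

The stabilizing effect of sequential updates was observed for related algorithms by Caltagirone et al. (2014) and Manoel et al. (2014).

Several of our tools are borrowed. The summation of delayed errors follows the analysis of asynchronous descent (Bertsekas and Tsitsiklis 1989; Tseng 1991). One estimate in Theorem 5 adapts the analysis of random coordinate descent (Richtárik and Takáč 2014). Our lower bound is guided by the relation between precision components and the spectrum of the covering tree (Malioutov et al. 2006; Watanabe 2026). It uses a function from the norm formula of Akemann and Ostrand (1976), and a boundary-value argument in the spirit of Breimesser and Pearson (2000).

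## 3 High-level approach

Consider a graph with $p$ nodes, none isolated, and neighbourhoods $\mathcal N_i$. Node $i$ carries a vector $x_i$ of any dimension. The density is proportional to $e^{-F}$, where

$$F(x)=f(x)+\sum_i g_i(x_i),\qquad f(x)=\sum_i\phi_i(x_i)+\sum_{\text{links }\{i,j\}}h_{ij}(x_i,x_j).\tag{1}$$

The functions $\phi_i$ and $h_{ij}$ are twice continuously differentiable, and $h_{ji}(x_j,x_i)=h_{ij}(x_i,x_j)$. Each $g_i$ is closed, proper and convex, which allows Lasso penalties and constraints.

Let $H(x)$ be the Hessian of $f$, and let $O(x)$ be $H(x)$ with its diagonal blocks set to zero. For $i\ne j$, the block $H_{ij}$ depends only on $(x_i,x_j)$. We assume throughout that $F^*=\inf F$ is finite and that, for some $\kappa\in\mathbb R$ and $s>0$,

- **(A1)** $H_{ii}(x)\succeq\kappa I$ for all $i,x$;
- **(A2)** $\sum_{i\in\mathcal N_j}\|H_{ij}(x)v\|^2\le s^2\|v\|^2$ for all $j,x,v$.

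When $t=\lambda+\kappa\ge2s$, we put

$$d=\tfrac12\Big(t+\sqrt{t^2-4s^2}\Big),\qquad\text{so that } d\ge s\text{ and } d+s^2/d=t.\tag{2}$$

In the *Gaussian case*, $g_i=0$, $\phi_i=\frac12\|x_i\|^2-b_i'x_i$ and $h_{ij}=x_i'S_{ij}x_j$. Here $S$ is positive definite and normalized so that $S_{ii}=I$, and we take $\kappa=1$. Suppose its spectrum lies in $[\alpha,\beta]$, where $0\le\alpha<1<\beta$. The diagonal blocks of $(S-\alpha I)(\beta I-S)\succeq0$ show, as in Bhatia and Davis (2000), that (A2) holds with

$$s=\sqrt{(\beta-1)(1-\alpha)}.\tag{3}$$

## 4 Message update rules

Node $i$ stores its incoming messages, an estimate $\mu_i$, and its previous estimate $a_i$.

**Algorithm 1** Regularized BP.

1. Choose $\mu^{(-1)}$ and set $m_{ij}^{(0)}=h_{ij}(\mu_i^{(-1)},\cdot)$. Apply (5) with $n=-1$ at every node.
2. At step $n=0,1,\dots$, recompute a chosen set of messages by
$$m_{ij}^{(n+1)}(y)=\min_x\Big\{g_i(x)+\phi_i(x)+h_{ij}(x,y)+\sum_{k\in\mathcal N_i\setminus j}m_{ki}^{(n)}(x)+\frac\lambda2\|x-a_i^{(n)}\|^2\Big\}.\tag{4}$$
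3. Call $j$ *active* at step $n$ if it receives a recomputed message. Each active node sets $a_j^{(n+1)}=\mu_j^{(n)}$ and
$$\mu_j^{(n+1)}=\arg\min_x\Big\{g_j(x)+\phi_j(x)+\sum_{i\in\mathcal N_j}m_{ij}^{(n+1)}(x)+\frac\lambda2\|x-\mu_j^{(n)}\|^2\Big\}.\tag{5}$$

Initially $a^{(0)}=\mu^{(-1)}$. Quantities that are not updated keep their values.

A schedule is *node-wise* if all messages into each active node are recomputed. We use three kinds of node-wise schedule.

- A *sweep schedule* is a succession of sweeps. Each sweep partitions the nodes into nonempty batches and activates the batches in turn. The partition and its order may change between sweeps.
- A *cyclic schedule* activates one node at a time, in a fixed repeating order.
- The *random schedule* activates one node per step, chosen uniformly and independently.

The synchronous schedule is the sweep schedule with one batch. In the scalar Gaussian case with $\mu^{(-1)}=0$, it gives exactly Algorithm 1 of Kamper et al. (2018).

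## 5 Convergence analysis

### 5.1 The precision components

Up to constants, Gaussian messages have the form $\frac12y'Q_{ij}y-y'V_{ij}$. The precision components start at zero and are updated by

$$Q_{ij}\leftarrow-S_{ji}\Big((1+\lambda)I+\sum_{k\in\mathcal N_i\setminus j}Q_{ki}\Big)^{-1}S_{ij}.\tag{6}$$

The posterior precision of node $j$ is $I+\sum_iQ_{ij}$. We first extend the known condition for these components to the general setting.

**Theorem 1** *Let $\lambda+\kappa\ge2s$. Under every schedule, the functions minimized in (4) and (5) are $d$-strongly convex. In the Gaussian case, if every message is recomputed infinitely often, the $Q_{ij}$ converge to limits that do not depend on the schedule.*

The condition cannot be weakened, even if (6) is continued formally through negative denominators.

**Theorem 2** *Let $s$ be given by (3), and let $0<1+\lambda<2s$. There are a symmetric matrix $O$ with zero diagonal and an open interval of values $\theta$ for which $S=I+\theta O$ has spectrum in $(\alpha,\beta)$ and the following holds. With scalar nodes, under any given schedule that recomputes every message infinitely often, no posterior precision converges, for almost every $\theta$ in the interval.*

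### 5.2 The mean components

Write $\partial_jF(x)=\nabla_jf(x)+\partial g_j(x_j)$, and let $r(x)$ be the distance from zero to $\prod_j\partial_jF(x)$. Our conclusions are:

- **(C1)** $r(\mu^{(n)})\to0$, so every cluster point of the estimates is stationary for $F$.
- **(C2)** If $F$ is strongly convex, $\mu^{(n)}$ converges geometrically to the exact mode.

Let $\nu$ be an upper bound, over all $x$ and all steps $n\ge0$, for the eigenvalues of $O(x)$ restricted to the active nodes. For cyclic schedules we take $\nu=0$.

**Theorem 3** *Let $\lambda+\kappa\ge2s$. Then (C1) and (C2) hold*

*(a) for every cyclic schedule, if $\lambda+2\sqrt{(\lambda+\kappa)^2-4s^2}>\kappa/2$, and in particular if $\lambda>\kappa/2$;*

*(b) for every sweep schedule, if $\lambda+(\kappa-\nu)/2>4s^2/d$.*

For example, if $\|H(x)\|\le\beta$ everywhere, take $\kappa=-\beta$, $s=\beta$ and $\nu=2\beta$. Then $\lambda\ge4\beta$ suffices for every sweep schedule. This requires no convexity and no bound on degrees or node sizes.

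The idea of the proof is that the minimizer in (4) tells node $j$ where its neighbour would move in response to $y$. Update (5) is a proximal coordinate step in which these responses replace the neighbours' estimates. Under a cyclic schedule, the resulting errors cost at most $\frac43s^2/d$ per unit of squared step length, while the step itself gains $\lambda+\kappa/2$.

### 5.3 The converged posteriors

We say that sGaBP converges if all $Q_{ij}$, $V_{ij}$ and $\mu_i$ converge.

**Theorem 4** *Let $0\le\alpha<1<\beta$ with $(\beta-1)(1-\alpha)>9/16$, and let $\lambda>-1$. Cyclic sGaBP converges for every normalized positive definite $S$ with spectrum in $[\alpha,\beta]$, every $b$, all node sizes and every order, if and only if*

$$\lambda\ \ge\ 2\sqrt{(\beta-1)(1-\alpha)}-1.$$

*In that case the means converge geometrically to $S^{-1}b$.*

Thus, in the worst case, the regularization needed by the precision components is already enough for the whole algorithm. Outside the stated range, $\lambda\ge2s-1$ remains necessary, and Theorem 3(a) shows that $\lambda\ge\max(0,2s-1)+0.03$ is sufficient.

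### 5.4 Convergence speed

**Theorem 5** *Suppose that $H(x)\succeq\alpha I$ with $\alpha>0$, and $H_{ii}(x)\preceq\bar\kappa I$, for all $i,x$. Let $\lambda\ge3s$ and $\theta=\alpha/(\lambda+\bar\kappa)$. Under the random schedule,*

$$\mathbb E\,F(\mu^{(n)})-F^*\le\Big(1-\frac{\min(\theta,1/5)}p\Big)^n\Big(F(\mu^{(0)})-F^*+s\|\mu^{(0)}-\mu^{(-1)}\|^2\Big).$$

On average, $p$ random steps recompute as many messages as one synchronous iteration; call this amount of work a round. In the Gaussian case, $\lambda=3s$ reduces the bound by a factor $\epsilon$ in $\mathcal O(\alpha^{-1}\sqrt\beta\log(1/\epsilon))$ rounds. No tuning of the synchronous algorithm matches this in general.

**Proposition 1** *Let $S$ have unit diagonal and all other entries equal to $1/2$, with $p$ sufficiently large. Take any $\lambda\ge0$ for which the precision components of synchronous sGaBP converge. The limiting linear update of the mean components has spectral radius greater than $1$ if $\lambda<(p-3)/4$, and greater than $1-4/(p-3)$ otherwise.*

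Here $\alpha=1/2$ and $\beta=(p+1)/2$. The synchronous rate therefore corresponds to $\Omega(p)$ rounds per digit of accuracy, against $\mathcal O(\sqrt p)$ for the random schedule.

## 6 Asynchronous message updates

Algorithm 3 of Kamper et al. (2018) is not node-wise. It recomputes one message at a time and updates the receiver's estimate after each message. It also uses $\mu_i^{(n)}$ in place of $a_i^{(n)}$ in (4).

Put $w_{ij}=\sup_x\|H_{ij}(x)\|$ for $i\ne j$ and $w_{ii}=0$. Let $\omega$ be the spectral radius of $(w_{ij})$, and assume $\omega>0$.

**Theorem 6** *Suppose that every message is recomputed in any $T$ consecutive steps. Suppose also that, in any run of steps in which $m_{ij}$ is not recomputed, each of $i$ and $j$ is active fewer than $B$ times, where $B$ is a positive integer. If*

$$\lambda\ge6\big(B\omega+\max(0,-\kappa)\big),$$

*then (C1) and (C2) hold. This remains true for arbitrary $\mu^{(0)}$, and with $\mu_i^{(n)}$ in place of $a_i^{(n)}$ in (4). In the Gaussian case the messages converge as well.*

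For their Algorithm 3 we can take $B=1+\max_i|\mathcal N_i|$. That algorithm therefore converges to the exact means for every positive definite $S$ as soon as $\lambda\ge6(1+\max_i|\mathcal N_i|)\,\rho(|I-S|)$, where $\rho$ is the spectral radius and absolute values are entrywise.

## 7 Concluding remarks and further research

Node regularization gives convergence well beyond synchronous Gaussian message passing, and cyclic updates reduce the worst-case regularization from order $\beta$ to order $\sqrt\beta$. We claim sharpness only for the thresholds in Theorems 1 and 4. The constants in Theorems 3(b), 5 and 6 have not been optimized.

Two limitations suggest further work. First, non-Gaussian messages are functions, and we assume they are computed exactly. Second, our results concern convergence and the exactness of the mode, not the accuracy of the posterior precisions. These are bounded below by $(1-s^2/d)I$, which is positive definite when $\lambda>s^2$, but they can be negative near the threshold.

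## Appendix: Proofs

### Proof of Theorem 1

For $y,\tilde y,v$ in the space of node $j$, define

$$L_{ij}(y;v)=\sup_x\|H_{ij}(x,y)v\|,\qquad \ell_{ij}(y,\tilde y)=\int_0^1L_{ij}\big(y+\tau(\tilde y-y);\tilde y-y\big)\,d\tau.$$

The function $L_{ij}$ is lower semicontinuous, hence measurable. Different neighbours involve different variables, so their suprema can be approached simultaneously. By (A2) and Jensen's inequality,

$$\sum_{i\in\mathcal N_j}L_{ij}(y;v)^2\le s^2\|v\|^2,\qquad\sum_{i\in\mathcal N_j}\ell_{ij}(y,\tilde y)^2\le s^2\|\tilde y-y\|^2.\tag{7}$$

Call $m_{ij}$ *regular* if it is differentiable and has a *response* $X_{ij}$ satisfying

$$\nabla m_{ij}(y)=\nabla_2h_{ij}(X_{ij}(y),y),\qquad\|X_{ij}(\tilde y)-X_{ij}(y)\|\le\ell_{ij}(y,\tilde y)/d,\tag{8}$$

where $\nabla_2$ is the gradient in the second argument. The initial messages are regular, with constant responses.

**Lemma 1** *Let $t\ge2s$, and suppose that all messages into $i$ are regular. Let $G(x,y)$ be the function in braces in (4), with any centre $a_i$. Then $G(\cdot,y)$ is $d$-strongly convex, and so is the function in (5) formed at node $i$ from these messages. The new message is regular, with response $X(y)=\arg\min G(\cdot,y)$. Moreover, for any points $y,y_0,\dots,y_q$, the number $e=\|X(y_q)-X(y)\|$ satisfies*

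$$de^2\le e\sum_{k=1}^q\ell_{ij}(y_{k-1},y_k)+\frac d4\|y_0-y\|^2.\tag{9}$$

*Proof* Put $G_0=G-g_i$. By (8), $\nabla_xG_0(x,y)=\nabla_if(z)+\lambda(x-a_i)$, where $z_i=x$, $z_j=y$, and $z_k=X_{ki}(x)$ for the other neighbours.

Fix a segment $x_\tau=x+\tau u$, $0\le\tau\le1$. The path $X_{ki}(x_\tau)$ is Lipschitz, with speed at most $L_{ki}(x_\tau;u)/d$ almost everywhere. Hence $u'\nabla_xG_0(x_\tau,y)$ is Lipschitz in $\tau$. By (A1), (7) and (2), its derivative is almost everywhere at least

$$t\|u\|^2-\frac1d\sum_{k\in\mathcal N_i\setminus j}L_{ki}(x_\tau;u)^2\ \ge\ d\|u\|^2+\frac1dL_{ji}(x_\tau;u)^2=:c(\tau).$$

This proves strong convexity. The same calculation, summing over all neighbours, handles (5).

Now take $x=X(y)$ and $x+u=X(\tilde y)$. Optimality, convexity of $g_i$ and Taylor's formula give

$$G(x+u,y)-G(x,y)\ge\int_0^1(1-\tau)c(\tau)\,d\tau,\qquad G(x,\tilde y)-G(x+u,\tilde y)\ge\int_0^1\tau c(\tau)\,d\tau.$$

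Add these, and write $D(\cdot)=h_{ij}(x+u,\cdot)-h_{ij}(x,\cdot)$ and $A=\int_0^1L_{ji}(x_\tau;u)^2d\tau$. Then

$$d\|u\|^2+A/d\le D(y)-D(\tilde y).\tag{10}$$

For any $\zeta$ and $v$,

$$D(\zeta+v)-D(\zeta)=\int_0^1\!\!\int_0^1u'H_{ij}(x_\tau,\zeta+\sigma v)v\,d\tau\,d\sigma.$$

Letting $H_{ij}$ act on $v$ bounds the absolute value by $\|u\|\,\ell_{ij}(\zeta,\zeta+v)$. Letting its transpose act on $u$ bounds it by $\sqrt A\|v\|\le A/d+d\|v\|^2/4$.

The first bound and (10) give the inequality in (8). For (9), take $\tilde y=y_q$. Use the second bound from $y$ to $y_0$ and the first along the remaining segments; the terms $A/d$ cancel.

Finally, $m_{ij}(\tilde y)-m_{ij}(y)$ lies between the values of $h_{ij}(\cdot,\tilde y)-h_{ij}(\cdot,y)$ at $X(\tilde y)$ and at $X(y)$. Continuity of $X$ gives the gradient formula in (8). □

By induction all messages are regular, which proves the first assertion of Theorem 1.

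In the Gaussian case, the matrices inverted in (6) are therefore at least $dI$, and $Q_{ij}\succeq-S_{ji}S_{ij}/d$. On this domain (6) preserves the semidefinite order. Its first application decreases a message from zero, so by induction every $Q_{ij}$ is nonincreasing. The components thus converge to a fixed point of (6). By order preservation, the iterates of one schedule stay above the limit of any other. Hence the limits agree. □

### Proof of Theorem 2

*The matrix.* Fix $\theta_0<1$ with $t=1+\lambda<2\theta_0s$, and let $w>0$ be small. Index the nodes by the group $\mathbb Z_2^m$, so that $p=2^m$. For each character $\chi$, choose $\sigma_\chi\in\{\alpha,\beta\}$ independently, with mean $1$.

The symmetric matrix with entries $p^{-1}\sum_\chi\sigma_\chi\chi(i+j)$ has eigenvalues $\sigma_\chi$ and expectation $I$. By Hoeffding's inequality, the probability that some entry deviates by more than $w$ is at most $2p\exp(-2pw^2/(\beta-\alpha)^2)$. For large $p$, fix an outcome without such a deviation.

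Let $1+\xi$ be its common diagonal entry, and let $O$ be its off-diagonal part. The eigenvalues of $O$ lie in $\{\alpha-1-\xi,\beta-1-\xi\}$. All rows have the same nonzero entries $o_1,\dots,o_K$, up to order. The quadratic equation satisfied by $O$ gives

$$s_O^2:=\sum_ko_k^2=(\beta-1-\xi)(1+\xi-\alpha).$$

For small $w$ we have $K\ge3$ and $\theta_0(2s_O-w)>t$. Also, $I+\theta O$ has spectrum in $(\alpha,\beta)$ for $0<\theta\le\theta_0$.

After dividing the precision components by $\theta$, (6) becomes

$$Q_{ij}\leftarrow-O_{ij}^2\Big/\Big(z+\sum_{k\in\mathcal N_i\setminus j}Q_{ki}\Big),\qquad z=t/\theta.\tag{11}$$

Fix a node $j$ and put $D_n(z)=z+\sum_iQ_{ij}^{(n)}(z)$. It suffices to find an interval above $t/\theta_0$, independent of the schedule and of $j$, on which $D_n$ fails to converge almost everywhere.

*The limit for large $z$.* For complex $z$ with $|z|$ large, (11) maps $\{\max|Q_{ij}|\le1\}$ into itself and contracts the maximum norm by a factor $1/2$. The error bound halves whenever all messages have been recomputed. Hence $D_n$ converges uniformly there to an analytic function.

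To identify it, define for $D>0$

$$q_k(D)=\tfrac12\Big(\sqrt{D^2+4o_k^2}-D\Big),\qquad\Phi(D)=D+\sum_kq_k(D).$$

We have $\Phi''>0$, $\Phi'(0+)=1-K/2<0$ and $\Phi(\infty)=\infty$. So $\Phi$ attains its minimum $z_*$ at some $D_*>0$. Since $q_k(D+q_k)=o_k^2$ and $q_k\le w$,

$$z_*\ge\inf_{D>0}\Big(D+\frac{s_O^2}{D+w}\Big)\ge2s_O-w>t/\theta_0.$$

For $z>z_*$, let $D(z)>D_*$ solve $\Phi(D)=z$. Assigning $-q_k(D(z))$ to each link of weight $o_k$ gives a fixed point of (11), which tends to zero as $z\to\infty$. Thus $D_n(z)\to D(z)$ for large real $z$.

The function $D(z)$ is real analytic on $(z_*,\infty)$. Near $z_*$ it is a convergent power series in $\sqrt{z-z_*}$, with real coefficients and positive linear coefficient. It therefore continues analytically to the upper half of a neighbourhood of $[z_*,\infty)$. Its boundary values have positive imaginary part on some interval $\mathcal I=(z_0,z_*)$ with $z_0>t/\theta_0$.

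*Failure of convergence on $\mathcal I$.* If $\operatorname{Im}z>0$, induction in (11) gives $\operatorname{Im}Q_{ij}^{(n)}\ge0$. So the rational functions $\Theta_n=(D_n-\mathrm i)/(D_n+\mathrm i)$ are bounded by $1$ in the upper half-plane. They have modulus $1$ on the real line.

Take a subsequence whose boundary values converge weak-* in $L^\infty(\mathbb R)$, with limit $\Theta$. By Poisson's formula, this subsequence converges boundedly in the half-plane to the Poisson integral of $\Theta$, which is consequently analytic. By the identity theorem, that integral equals $(D-\mathrm i)/(D+\mathrm i)$ on the region to which we continued $D$. Fatou's boundary theorem now gives $|\Theta|<1$ almost everywhere on $\mathcal I$.

On the set of real $z$ where $D_n(z)$ converges, dominated convergence gives $|\Theta|=1$ almost everywhere. This set therefore meets $\mathcal I$ in a null set. □

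### Proof of Theorem 3

Put $\Delta^{(n)}=\mu^{(n+1)}-\mu^{(n)}$ and $\gamma=\lambda+(\kappa-\nu)/2$. If $j$ is active at step $n$, define

$$u_{ij}^{(n)}=X_{ij}^{(n+1)}(\mu_j^{(n+1)})-\mu_i^{(n)},\qquad e_{ij}^{(n)}=\|u_{ij}^{(n)}\|,$$

$$\varepsilon_j^{(n)}=\sum_{i\in\mathcal N_j}\Big[\nabla_2h_{ij}(\mu_i^{(n)}+u_{ij}^{(n)},\mu_j^{(n+1)})-\nabla_2h_{ij}(\mu_i^{(n)},\mu_j^{(n+1)})\Big].$$

Set these quantities to zero when $j$ is inactive. Suppressing $n$, we have $v'\varepsilon_j\le\sum_iL_{ij}(\mu_j^{(n+1)};v)e_{ij}$ for every $v$. Hence

$$\|\varepsilon_j\|^2\le s^2\sum_ie_{ij}^2,\qquad\|\varepsilon_j\|\le\sum_iw_{ij}e_{ij}.\tag{12}$$

The next two lemmas apply to general schedules, with $t\ge2s$.

**Lemma 2** *If $F(\mu^{(n)})$ is finite, then*

$$F(\mu^{(n+1)})-F(\mu^{(n)})\le-\gamma\|\Delta^{(n)}\|^2+\sum_j\|\varepsilon_j^{(n)}\|\,\|\Delta_j^{(n)}\|.\tag{13}$$

*If $m_{ij}$ is recomputed by (4) at step $k$, and $l<k$ is the last earlier step at which $i$ was active, then*

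$$X_{ij}^{(k+1)}\big(\mu_j^{(l)}+u_{ji}^{(l)}\big)=\mu_i^{(k)}.\tag{14}$$

*Proof* Write $\mu=\mu^{(n)}$, and let $\mu+z_j$ denote a change in block $j$ only. By (8), optimality in (5) says that

$$-\lambda\Delta_j-\varepsilon_j\in\partial_jF(\mu+\Delta_j).\tag{15}$$

With (A1), this gives

$$F(\mu+\Delta_j)-F(\mu)\le-(\lambda+\kappa/2)\|\Delta_j\|^2+\|\varepsilon_j\|\|\Delta_j\|.$$

Integrating the mixed derivative on each link gives, for any $z$,

$$F(\mu+z)-F(\mu)=\sum_j[F(\mu+z_j)-F(\mu)]+\frac12\int_{[0,1]^p}z'O\big((\mu_i+\tau_iz_i)_i\big)z\,d\tau.\tag{16}$$

Taking $z=\Delta^{(n)}$ proves (13).

For (14), the data stored at $i$ are the same at times $l+1$ and $k$. The argument in (14) is thus $y=X_{ji}^{(k)}(\mu_i^{(k)})$. By (8), the functions $h_{ij}(\cdot,y)$ and $m_{ji}^{(k)}$ have the same gradient at $\mu_i^{(k)}$. The optimality condition for $\mu_i^{(k)}$ in (5) is therefore also its optimality condition in (4). □

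Suppose that every message is recomputed in any $T$ consecutive steps. For $M\ge N\ge2T$, put

$$\delta_j^2=\sum_{n=N}^M\|\Delta_j^{(n)}\|^2,\qquad\eta_{ij}^2=\sum_{n=N}^M(e_{ij}^{(n)})^2,\qquad\delta^2=\sum_j\delta_j^2,\qquad\eta^2=\sum_{i,j}\eta_{ij}^2.$$

Also put $\zeta_n=\|\Delta^{(n)}\|^2+\sum_{i,j}(e_{ij}^{(n)})^2$ and $Z_N=\sum_{n=N-2T}^{N-1}\zeta_n$. Below, $C$ denotes constants independent of $M$ and $N$.

**Lemma 3** *Suppose that, for some $\Gamma<\gamma$ and all $M\ge N\ge2T$,*

$$\eta\le C(\delta+\sqrt{Z_N}),\qquad\sum_{n=N}^M\sum_j\|\varepsilon_j^{(n)}\|\|\Delta_j^{(n)}\|\le\Gamma\delta^2+C\delta\sqrt{Z_N}.$$

*Then $\sum_n\zeta_n<\infty$, and (C1) and (C2) hold.*

*Proof* Every node has been active before step $N$, so $F(\mu^{(n)})$ is finite for $n\ge N$. Summing (13) gives

$$(\gamma-\Gamma)\delta^2\le F(\mu^{(N)})-F^*+C\delta\sqrt{Z_N}.$$

Absorb the last term, use the bound on $\eta$, and let $M\to\infty$. We obtain

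$$R_N:=\sum_{n\ge N}\zeta_n\le C\big(F(\mu^{(N)})-F^*+Z_N\big)<\infty.\tag{17}$$

For each $j$, apply (15) at its last active step before $N$. The point in (15) agrees with $\mu^{(N)}$ in block $j$ and lies within $C\sqrt{Z_N}$ of it. By (A2) and (12), $r(\mu^{(N)})^2\le CZ_N$. This proves (C1), since subdifferentials of closed convex functions have closed graphs.

If $F$ is strongly convex, then $F-F^*\le Cr^2$. So (17) gives $R_N\le CZ_N=C(R_{N-2T}-R_N)$, and $R_N$ decays geometrically. The same holds for $r(\mu^{(N)})$, which bounds the distance to the mode up to a constant. □

Now consider a node-wise schedule. Let $j$ be active at step $n$, and let $l<n$ be the last earlier active step of its neighbour $i$. Apply (9) to the points $\mu_j^{(l)}+u_{ji}^{(l)},\ \mu_j^{(l)},\dots,\mu_j^{(n+1)}$. By (14),

$$d(e_{ij}^{(n)})^2\le e_{ij}^{(n)}\sum_{k=l}^n\ell_{ij}(\mu_j^{(k)},\mu_j^{(k+1)})+\frac d4(e_{ji}^{(l)})^2.\tag{18}$$

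For sweep schedules take $T=2p$. Node $j$ is active at most $J$ times in $[l,n]$, where $J=1$ for cyclic schedules and $J=2$ in general. Indeed, three active steps of $j$ would strictly enclose a whole sweep, and hence an active step of $i$.

The sum in (18) therefore has at most $J$ nonzero terms. For a fixed pair $(i,j)$, each such term, and each value of $l$, occurs for at most $J$ values of $n$. Sum (18) over all pairs and over $N\le n\le M$. The Cauchy–Schwarz inequality and (7) give

$$d\eta^2\le Js\,\eta\sqrt{\delta^2+Z_N}+\frac{Jd}4(\eta^2+Z_N).$$

Consequently

$$\eta\le\frac{4J}{4-J}\,\frac sd\,\delta+C\sqrt{Z_N}.$$

By (12), the double sum in Lemma 3 is at most $s\delta\eta$. The lemma thus applies whenever

$$\gamma>\frac{4J}{4-J}\,\frac{s^2}d.$$

For $J=2$ this is condition (b). For $J=1$ and $\nu=0$, substituting $s^2/d=(t-\sqrt{t^2-4s^2})/2$ gives condition (a). □

### Proof of Theorem 4

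Necessity follows from Theorem 2. Conversely, $s>3/4$ and $\lambda\ge2s-1$ imply $\lambda>1/2$. Theorem 1 gives convergence of the $Q_{ij}$, and Theorem 3(a) gives geometric convergence of the means.

By (8), $V_{ij}=Q_{ij}\mu_j-S_{ji}X_{ij}(\mu_j)$. Lemma 3 gives $e_{ij}^{(n)}\to0$, so $X_{ij}(\mu_j)$ has the same limit as $\mu_i$. Hence $V_{ij}$ converges. □

### Proof of Theorem 5

Take $\kappa=\alpha$. Since $t\ge3s$, we have $d\ge5s/2$. Regard initialization as step $-1$, with all nodes active and $u_{ij}^{(-1)}=0$. Then (18) holds for every $n\ge0$.

Condition on the history before step $n$, and write $\mu=\mu^{(n)}$. Let $U_{ij}$ be the value of $e_{ij}^2$ at the last active step of $j$. With $l$ the last active step of $i$, put

$$P_{ij}=\sum_{k=l}^{n-1}\ell_{ij}(\mu_j^{(k)},\mu_j^{(k+1)}).$$

Let $\Delta_j$, $\varepsilon_j$, $U_{ij}^+$ and $P_{ij}^+$ be the values that would result if $j$ were chosen next. Write $U=\sum U_{ij}$ and $\Pi=\sum P_{ij}^2$, and define $U^+$ and $\Pi^+$ likewise. By (18), (7) and (12) respectively,

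$$U^+\le\Pi^+/d^2+U/2,\qquad\Pi^+\le\tfrac32\Pi+3s^2\|\Delta\|^2,\qquad\|\varepsilon\|^2\le s^2U^+.\tag{19}$$

Choosing $j$ also resets every $P_{ji}$ to zero. The expected changes in $U$ and $\Pi$ are therefore $(U^+-U)/p$ and $(\Pi^+-2\Pi)/p$.

To bound the change in $F$, consider the $\lambda$-strongly convex function

$$W(z)=\sum_j[F(\mu+z_j)-F(\mu)]+\frac\lambda2\|z\|^2.$$

By (15), $-\varepsilon\in\partial W(\Delta)$. Thus $W(\Delta)\le W(z)+\|\varepsilon\|^2/(2\lambda)$ for every $z$. Since $O\succeq(\alpha-\bar\kappa)I$, identity (16) gives

$$W(z)\le F(\mu+z)-F(\mu)+\tfrac12(\lambda+\bar\kappa-\alpha)\|z\|^2.$$

Take $z=\theta(x^*-\mu)$, where $x^*$ is the mode. Strong convexity of $F$ and the identity $(\lambda+\bar\kappa-\alpha)\theta^2=\alpha\theta(1-\theta)$ give $W(z)\le-\theta(F(\mu)-F^*)$. So $p$ times the expected change in $F$ is

$$W(\Delta)-\frac\lambda2\|\Delta\|^2\le-\theta(F(\mu)-F^*)-\frac\lambda2\|\Delta\|^2+\frac{s^2}{2\lambda}U^+.$$

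Define

$$\Psi=F(\mu)-F^*+\frac{s^2}{2\lambda}\Big(2U+\frac{15\Pi}{d^2}\Big).$$

By (19), $p$ times its expected change is at most

$$-\theta(F(\mu)-F^*)-\frac{s^2}{2\lambda}\Big(\frac U2+\frac{3\Pi}{d^2}\Big)-\Big(\frac\lambda2-\frac{27s^4}{\lambda d^2}\Big)\|\Delta\|^2.$$

Since $\lambda^2d^2\ge(7.5)^2s^4>54s^4$, this is at most $-\min(\theta,1/5)\Psi$. Initially $U=0$ and $\Pi\le s^2\|\mu^{(0)}-\mu^{(-1)}\|^2$. As $15s^4/(2\lambda d^2)\le s$, iteration proves the theorem. □

### Proof of Proposition 1

By symmetry, all precision components have the same limit $Q$. It solves $Q(t+(p-2)Q)=-1/4$, so $t^2\ge p-2$. Monotone iteration from zero selects the root nearer zero, and hence $c=2Q\in[-1/t,0)$. Put $D=t+(p-1)Q$. Then $cD=-(1-c^2)/2$ and $D>0$.

The homogeneous linear update is

$$V_{ij}^{(n+1)}=c(D\mu_i^{(n)}-V_{ji}^{(n)}),\qquad D\mu_j^{(n)}=\lambda\mu_j^{(n-1)}+\sum_iV_{ij}^{(n)}.$$

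Let $S\mu=\sigma\mu$ with $\mu\ne0$, let $|z|>|c|$, and put $V_{ij}=cD(z\mu_i-c\mu_j)/(z^2-c^2)$. Substitution shows that $z^n(V,\mu)$ solves the update, so that $z$ is an eigenvalue, whenever

$$\psi_\sigma(z):=D-\frac\lambda z+\frac{(1-c^2)\big((\sigma-1)z-(p-1)Q\big)}{z^2-c^2}=0.$$

We have $\psi_\sigma(1)=\sigma$, $\psi_\sigma(-1)=2+2\lambda-\sigma$ and $\psi_\sigma(-\infty)=D$. If $\lambda<(p-3)/4$, taking $\sigma=(p+1)/2$ gives a root below $-1$.

Otherwise $c=\mathcal O(1/p)$ and $(p-1)Q=\mathcal O(1)$, uniformly in $\lambda$. Then $\psi_{1/2}'\ge\lambda-\mathcal O(1)$ on $[1/2,1]$. For large $p$, there is therefore a root in $(1-1/\lambda,1)$. □

### Proof of Theorem 6

Replace $\kappa$ by $\min(\kappa,0)$. Since $(w_{ij})$ is symmetric and nonnegative, we may take $s=\nu=\omega$. Then $t\ge2s$, and

$$d\ge\lambda-|\kappa|-\omega\ge\tfrac56\lambda\ge5B\omega,\qquad\gamma\ge\tfrac{11}2B\omega.$$

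Lemma 1, inequality (13) and Lemma 3 do not depend on the centre used in (4), or on $\mu^{(0)}$.

Let $j$ be active at step $n\ge2T$. Let $k\le n$ be the last step that recomputed $m_{ij}$, and let $l<k$ be the last earlier active step of $i$. Then $l>n-2T$.

Replacing $a_i^{(k)}$ by $\mu_i^{(k)}$ moves the centre by $\Delta_i^{(l)}$. By strong convexity, this moves the minimizer in (4) by at most $(\lambda/d)\|\Delta_i^{(l)}\|\le1.2\|\Delta_i^{(l)}\|$. With $c=w_{ij}/d$, equations (8) and (14) give, for either centre,

$$e_{ij}^{(n)}\le c\sum_{q=l}^n\|\Delta_j^{(q)}\|+c\,e_{ji}^{(l)}+1.2\|\Delta_i^{(l)}\|+\sum_{q=k}^{n-1}\|\Delta_i^{(q)}\|.$$

The message $m_{ji}$ is not recomputed in $(l,k)$, and $m_{ij}$ is not recomputed in $(k,n]$. So $j$ is active at most $2B$ times in $[l,n]$. The first sum thus has at most $2B$ nonzero terms. Each such term, and each value of $l$, is used for at most $2B$ values of $n$. The last sum has at most $B$ nonzero terms, each used at most $B$ times. Taking Euclidean norms over $n$, and using $B+1.2\sqrt{2B}\le2.7B$, we get

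$$\eta_{ij}\le2Bc\,\delta_j+c\sqrt{2B}\,\eta_{ji}+2.7B\,\delta_i+C\sqrt{Z_N}.$$

Substitute the same inequality for $\eta_{ji}$. Since $c\le1/(5B)$,

$$0.9\,\eta_{ij}\le6B^2\frac{w_{ij}}d\,\delta_j+3B\,\delta_i+C\sqrt{Z_N}.$$

This gives the first hypothesis of Lemma 3. By (12) and $\sum_iw_{ij}^2\le\omega^2$, the double sum in its second hypothesis is at most

$$\sum_{i,j}w_{ij}\delta_j\eta_{ij}\le\frac{10}9\Big(\frac{6B^2\omega^2}d+3B\omega\Big)\delta^2+C\delta\sqrt{Z_N}\le5B\omega\,\delta^2+C\delta\sqrt{Z_N}.$$

Lemma 3 applies with $\Gamma=5B\omega<\gamma$. Gaussian messages converge as in the proof of Theorem 4. □
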